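\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FO}{\mathsf{FO}}
\newcommand{\FOLFP}{\mathsf{FO}\text{-}\mathsf{LFP}}
\newcommand{\FOFUN}{\mathsf{FO}\text{-}\mathsf{LFP}\text{-}\mathsf{FUN}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Let}{\mathsf{let}}
\newcommand{\In}{\mathsf{in}}

\title{Learning Formulas from Grammars of Small VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula learner is given a grammar in order to prevent overfitting. We show that a grammar of small VC dimension also makes exact learning cheaper. Fix a relational signature and a number $k$ of variables. Given a regular tree grammar $G$ of first-order sentences and $m$ structures of size at most $n$, we list all labelings of the structures that $G$ can produce, each with a smallest sentence in DAG form, in time $(m2^{n^k})^{O(d+1)}|G|^{O(1)}$. Here $d$ is the VC dimension of these labelings, and the algorithm need not know it. The previous bound is exponential in $m$. With $\poly(n)$ in place of $n^k$, the result extends to least fixed point definitions and, using the DS dimension, to queries and terms. The exponent cannot be lowered to $(d+1)^{1-\varepsilon}$. As an application, we determine which classes of polynomial VC dimension over ordered structures are defined, size by size, by a grammar: those that can be listed in exponential time and contain a first-order definable concept.
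\end{abstract}

\section{Introduction}

Krogmeier and Madhusudan~\cite{KM22} study exact learning of formulas under a syntactic restriction. The input consists of $m$ labeled finite structures of size at most $n$ and a regular tree grammar $G$ over $\FO(k)$, first-order logic with $k$ reusable variables. The \emph{realizability} problem asks whether some sentence of $L(G)$ agrees with all the labels, and the \emph{synthesis} problem asks for such a sentence. Their algorithm intersects one tree automaton for each structure and runs in time $2^{\poly(mn^k)}|G|$. They ask whether the dependence on $m$ can be made polynomial. Over a fixed signature one can achieve this by discarding isomorphic examples, but the resulting bound is doubly exponential in $n$.

The grammar has a statistical purpose: it is meant to keep the learner from overfitting. The standard measure of its success is the VC dimension of the class it defines~\cite{BEHW89}. This suggests a question. \emph{If the grammar has small VC dimension, does the exponential dependence on the number of examples disappear?}

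There are reasons to expect that it does not. The VC dimension concerns only the truth values of whole sentences, while a synthesizer has to track the meanings of subformulas. Already in dimension one, subformulas can have exponentially many meanings on the sample, and a sample can be unrealizable although all its proper subsamples are realizable (\S\ref{sec:examples}).

Nevertheless, the answer is yes. Let $d$ be the VC dimension of the labelings that $G$ produces on the given structures. For a fixed relational signature and fixed $k$, we solve realizability and synthesis in time
\[
  (m\,2^{n^k})^{O(d+1)}\,|G|^{O(1)} .
\]
The algorithm is correct on every input and finds $d$ as it runs. It lists every achievable labeling together with a smallest sentence that achieves it. Thus it also minimizes the number of errors when no sentence is perfect.

\smallskip\noindent
\emph{Spans in Place of Products.} The product construction keeps one formula for each tuple of meanings on the $m$ structures. We give each formula a vector that records its joint meaning on every \emph{small} set of structures. We discard the formula when its vector is a linear combination of earlier ones. A discarded formula need not be equivalent to any that is kept, so it is not clear that anything useful survives. Two facts show that no labeling is lost. First, the vector of a formula is multilinear in the vectors of its immediate subformulas. Second, on a class of dimension $d$, the property of being one particular labeling is a polynomial of degree at most $d$. Both ingredients are known in other settings (\S\ref{sec:related}). Combined, they give a general theorem about intersecting tree automata (Theorem~\ref{thm:general}).

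\smallskip\noindent
\emph{Least Fixed Points, Queries, and Terms.} The method needs a linear way of evaluating expressions, which is less than a deterministic automaton. We construct one of singly exponential size for the logics of~\cite{KM22} with recursively defined relations and functions. For queries and terms, which have many possible outputs, the role of the VC dimension is played by the DS dimension. It follows that any fixed grammar whose dimension is polynomial in $n$ admits exact learning in time $m\,2^{\poly(n)}$. For sentences, these are the grammars that can be PAC learned from polynomially many examples.

\smallskip\noindent
\emph{Complexity.} Unconditionally, the exponent $d+1$ cannot be replaced by $(d+1)^{1-\varepsilon}$ for any $\varepsilon>0$, even with two variables.

\smallskip\noindent
\emph{Further Results.} The algorithm limits what grammars can express, and on ordered structures the limit is attained. A class of polynomial VC dimension is defined by a first-order grammar, for each size of structure, exactly when it can be listed in exponential time and contains a first-order definable concept. Our general theorem also implies a recent fitting theorem of Benedikt and Mansutti~\cite{BM26} for automatic structures, and extends it to tree-automatic structures.

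\section{Examples}\label{sec:examples}

Both examples use structures that encode deterministic word automata over $\{a,b\}$. The grammar is
\[
  S\to\exists x.\,(\mathit{Final}(x)\wedge X),\qquad
  X\to \mathit{Start}(x)\;\mid\;\exists y.\,(E_\sigma(y,x)\wedge\exists x.\,(x=y\wedge X)),
\]
where $\sigma\in\{a,b\}$. For each word $w$ it generates a sentence $\varphi_w$ saying that the automaton accepts $w$.

\subsection{Example 1: Small Subsamples Are Not Enough}

Let $A_1,\dots,A_m$ accept nonempty, pairwise disjoint languages, and label them all negative. No sentence is true in two of them, so the VC dimension is at most one. Every proper subsample is realizable, by a word that an omitted automaton accepts. The whole sample is unrealizable exactly when the languages cover $\{a,b\}^*$. Hence no collection of realizability tests on proper subsamples decides the instance.

The instance is easy for another reason. Unrealizability is equivalent to the linear identity
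\[
  \sum\nolimits_i \ind{A_i\models\varphi_w}=1\qquad\text{for all }w,
\]
and such identities can be checked in polynomial time~\cite{Sch61,SH85}. Our algorithm finds the relevant identities for every class of small dimension, without being told what they look like.

\subsection{Example 2: Few Labelings and Many Meanings}

Let $p_i$ be the $i$th prime, and let $A_i$ accept the words $a^jb^i$ in which $p_i$ divides $j$. These languages are disjoint, so there are only $m+1$ labelings. Yet the subformulas for $a^j$, with $0\le j<p_1\cdots p_m$, denote pairwise different tuples of states. A synthesizer that keeps one subformula for each meaning keeps at least $2^m$ of them.

\section{Background}

Throughout, $\F$ is the field with two elements, and $\ind{\cdot}$ is $1$ if its argument holds and $0$ otherwise. Structures are finite, and $n\ge2$ bounds their size.

\subsection{Trees and Grammars}

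Expressions are trees over a ranked alphabet whose arities are bounded by a constant. The size $|t|$ of a tree is its number of nodes. A regular tree grammar $G$ has an axiom $S$ and, after a polynomial-time normalization, productions of the form $N\to f(N_1,\dots,N_a)$ with $a\ge0$. Our algorithms output trees as DAGs, with repeated subtrees shared. We assume that $G$ generates only well-formed expressions of the kind being learned. For a fixed logic this is a fixed regular condition, so it can be enforced by intersection.

\subsection{Dimension}

Let $H\subseteq Y_1\times\dots\times Y_m$, where the $Y_i$ are finite sets of labels. For $T\subseteq\{1,\dots,m\}$, write $H|_T$ for the projection of $H$ to the coordinates in $T$. Two vectors are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. A \emph{pseudo-cube} on $T$ is a nonempty set of vectors indexed by $T$ in which every member has an $i$-neighbor for every $i\in T$. The set $H$ \emph{shatters} $T$ if $H|_T$ contains a pseudo-cube. The \emph{dimension} of $H$ is the largest size of a shattered set, or $0$ if $H$ is empty.

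This is the DS dimension of Daniely and Shalev-Shwartz~\cite{DS14}, which characterizes PAC learnability with many labels~\cite{BCDMY22}. With two labels the only pseudo-cube is the full cube, and we recover the VC dimension.

A projection of a pseudo-cube is a pseudo-cube, so subsets of shattered sets are shattered. Shattering can be tested in polynomial time by \emph{peeling}: repeatedly delete from $H|_T$ a vector that has no remaining $i$-neighbor for some $i\in T$. No member of a pseudo-cube is ever deleted, and a nonempty remainder is a pseudo-cube.

The next lemma is known. See~\cite{FP83,Smo97} for two labels, and Hanneke, Meng, Moran, and Shaeiri~\cite{HMMS26} for the general case. We repeat their peeling argument because we need it over $\F$.

\begin{lemma}\label{lem:interp}
If $H$ has dimension $d$, then every function $H\to\F$ is a sum of functions that each depend on at most $d$ coordinates.
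\end{lemma}

\begin{proof}
Let $|T|>d$. Peeling deletes all of $H|_T$, say in the order $c_1,\dots,c_p$, where $c_j$ has no $i_j$-neighbor among $c_{j+1},\dots,c_p$. Define
\[
  g_j(c)=\ind{c\text{ agrees with }c_j\text{ on }T\setminus\{i_j\}} .
\]
Then $g_j(c_j)=1$, and $g_j(c_l)=0$ for $l>j$. So $g_1,\dots,g_p$ span all functions on $H|_T$. Hence a function on $H$ that depends only on $T$ is a sum of functions that depend on $|T|-1$ coordinates each. Start with $T=\{1,\dots,m\}$ and repeat.
\end{proof}

\subsection{Alternating Machines}\label{sec:atm}

We use one standard fact~\cite{CKS81}. Every language decidable in time $2^{O(N)}$ on inputs of length $N$ is accepted by a one-tape alternating Turing machine that stays within its input cells, the first and last of which are marked. Acceptance means that there is a finite accepting computation tree. We may assume that every non-halting configuration has two successors, possibly equal.

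\section{The Labeling Problem}

An expression $t$ gives each structure $A$ a \emph{label} $o_A(t)$. The label of a sentence is its truth value. The label of a query $\varphi(x_1,\dots,x_r)$ is its set of answers. The label of a closed term is its value, or $\bot$ if the term is undefined. For structures $A_1,\dots,A_m$, put
\[
  o(t)=(o_{A_1}(t),\dots,o_{A_m}(t)),\qquad H=\{o(t)\mid t\in L(G)\}.
\]
We call the members of $H$ \emph{labelings}. From now on $d$ is the dimension of $H$. It is at most $m$, and at most the dimension of the class that $G$ defines on all structures of size at most $n$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{The labeling problem}\\[2pt]
\textbf{Input:} a grammar $G$ and structures $A_1,\dots,A_m$.\\
\textbf{Output:} the set $H$ and, for each $c\in H$, a smallest $t\in L(G)$ with $o(t)=c$.}}
\end{center}

Each of the three problems in~\cite{KM22}, namely separator, query, and term synthesis, specifies one target labeling. It is solved by looking that labeling up in the output. Table~\ref{tab:results} summarizes our bounds.

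\begin{table}[h]
\centering\small
\caption{Running times for a fixed signature and fixed numbers of variables and definable symbols.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Problem & From~\cite{KM22} & This paper\\
\midrule
Relational $\FO$ separators and queries & $2^{\poly(mn^k)}|G|$ & $(m2^{n^k})^{O(d+1)}|G|^{O(1)}$\\
$\FOLFP$ separators, $\FOFUN$ terms & $2^{\poly(mn^k)}|G|$ & $(m2^{\poly(n)})^{O(d+1)}|G|^{O(1)}$\\
Any of these, fixed $G$ with $d\le\poly(n)$ & $m\,2^{2^{\poly(n)}}$ (duplicates removed) & $m\,2^{\poly(n)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Solving Realizability and Synthesis in Small Dimension}\label{sec:main}

We first solve the labeling problem for arbitrary label functions $o_1,\dots,o_m$ on $L(G)$ that can be evaluated linearly. We then apply the solution to $\FO(k)$.

\subsection{Linear Evaluators}

Let $q\ge2$, and let $o_i$ map $L(G)$ to a set of at most $q$ labels. A \emph{linear evaluator of width $q$} for $o_i$ is a map $v_i$ from trees to $\F^q$ with two properties.
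\begin{itemize}
\item[(E1)] For each symbol $f$ there is a multilinear map $\mu_f$ such that
\[
  v_i(f(t_1,\dots,t_a))=\mu_f(v_i(t_1),\dots,v_i(t_a)).
\]
\item[(E2)] For each label $y$ there is a linear map $\lambda_y:\F^q\to\F$ such that $\lambda_y(v_i(t))=\ind{o_i(t)=y}$ for all $t\in L(G)$.
\end{itemize}
An evaluator is given by the tables of the maps $\mu_f$ and $\lambda_y$. It is a multiplicity tree automaton~\cite{BR82} with one output for each label. In particular, a deterministic bottom-up automaton whose state determines the label is an evaluator: let $v_i(t)$ be the unit vector of the state reached on $t$.

\subsection{Joint Behavior on Small Sets}

Fix evaluators $v_1,\dots,v_m$ of width $q$ and a \emph{level} $D\ge0$. We define a vector $\Phi_D(t)$ with one coordinate for each set $T\subseteq\{1,\dots,m\}$ of size at most $D$ and each $s\in\{1,\dots,q\}^T$:
\[
  \Phi_D(t)[T,s]=\prod_{i\in T}v_i(t)[s_i].
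\]
The coordinate for $T=\varnothing$ is $1$. The length of the vector is $W\le(1+mq)^D$.

\begin{lemma}\label{lem:lift}
\textup{(a)} For each symbol $f$, the vector $\Phi_D(f(t_1,\dots,t_a))$ is a multilinear function of $\Phi_D(t_1),\dots,\Phi_D(t_a)$.

\textup{(b)} If $g:H\to\F$ is a sum of functions that each depend on at most $D$ coordinates, then there is a linear map $\lambda$ with $g(o(t))=\lambda(\Phi_D(t))$ for all $t\in L(G)$.
\end{lemma}

\begin{proof}
(a) Fix a coordinate $[T,s]$. By (E1), its factor for $i\in T$ is a fixed sum of products $\prod_{j\le a}v_i(t_j)[s_{ij}]$. Multiply these sums over $i\in T$, and group the factors of each resulting term by $j$. The term becomes $\prod_{j\le a}\Phi_D(t_j)[T,(s_{ij})_{i\in T}]$, which has exactly one factor from each child.

(b) A function of the coordinates in $T$ is a sum of functions $\prod_{i\in T}\ind{o_i(t)=y_i}$. By (E2), each factor is linear in $v_i(t)$. So the product is a linear combination of the coordinates $\Phi_D(t)[T,s]$.
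\end{proof}

\subsection{Saturation}

For each nonterminal $N$ we build a list $\B_N$ of trees derivable from $N$. All lists start empty. A \emph{candidate for $N$} is a tree $f(b_1,\dots,b_a)$ such that $N\to f(N_1,\dots,N_a)$ is a production and each $b_j$ is in $\B_{N_j}$. \emph{Saturation at level $D$} repeats the following step until every candidate has been examined.

\begin{quote}
Among the unexamined candidates for all nonterminals, take a smallest one, say $t$ for $N$. Add $t$ to $\B_N$ if $\Phi_D(t)$ is not in the span of $\{\Phi_D(b)\mid b\in\B_N\}$.
\end{quote}

The vectors of each list are linearly independent. So each list has at most $W$ entries, and the process stops after examining $|G|\,W^{O(1)}$ candidates.

\begin{lemma}\label{lem:span}
After saturation, if $t$ is derivable from $N$, then $\Phi_D(t)$ is in the span of $\{\Phi_D(b)\mid b\in\B_N,\ |b|\le|t|\}$.
\end{lemma}

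\begin{proof}
The candidates created by adding a tree to a list are larger than that tree. So candidates are examined in order of nondecreasing size. The claim therefore holds for every candidate, since it is either kept or spanned by trees kept earlier.

Now use induction on $t=f(t_1,\dots,t_a)$, derived by $N\to f(N_1,\dots,N_a)$. Each $\Phi_D(t_j)$ is a sum of vectors $\Phi_D(b_j)$ with $b_j\in\B_{N_j}$ and $|b_j|\le|t_j|$. By Lemma~\ref{lem:lift}(a), $\Phi_D(t)$ is a sum of vectors $\Phi_D(f(b_1,\dots,b_a))$. Each tree $f(b_1,\dots,b_a)$ is a candidate for $N$ of size at most $|t|$.
\end{proof}

The dimension enters only now, and only at the axiom. We assume nothing about the other nonterminals.

\begin{lemma}\label{lem:complete}
After saturation at level $D$, let $H'=\{o(b)\mid b\in\B_S\}$.

\textup{(a)} $H'|_T=H|_T$ whenever $|T|\le D$.

\textup{(b)} If $D\ge d$, then for every $t\in L(G)$ there is $b\in\B_S$ with $o(b)=o(t)$ and $|b|\le|t|$.
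\end{lemma}

\begin{proof}
We have $\B_S\subseteq L(G)$, so $H'\subseteq H$. Fix $t\in L(G)$, and let $g$ and $\lambda$ be as in Lemma~\ref{lem:lift}(b), with $g(o(t))=1$. By Lemma~\ref{lem:span}, $\Phi_D(t)$ is a sum of vectors $\Phi_D(b)$ with $b\in\B_S$ and $|b|\le|t|$. Applying $\lambda$ shows that $g(o(b))=1$ for one of these $b$.

For (a), take $g(c)=\ind{c|_T=o(t)|_T}$. For (b), take $g(c)=\ind{c=o(t)}$, which is allowed by Lemma~\ref{lem:interp}.
\end{proof}

\subsection{Decision Procedure}

Run saturation at levels $D=1,2,\dots$. After each run, use peeling to test whether $H'$ shatters some set of size $D$. If it does not, stop, and output $H'$ together with a smallest tree of $\B_S$ for each of its members.

\begin{theorem}\label{thm:general}
Given a grammar $G$ over an alphabet of bounded arity and $m$ linear evaluators of width $q$, the procedure solves the labeling problem in time $(mq)^{O(d+1)}|G|^{O(1)}$.
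\end{theorem}

\begin{proof}
By Lemma~\ref{lem:complete}(a), $H'$ and $H$ shatter the same sets of size $D$. Since subsets of shattered sets are shattered, the procedure stops exactly at level $d+1$. Its output is correct by Lemma~\ref{lem:complete}(b).

For the running time, store each tree as a root symbol with pointers to its children, together with its size and its vectors $v_1,\dots,v_m$. The kept trees form a DAG with at most $|G|W$ nodes, so their sizes have $O(|G|W)$ bits. For each candidate, the vectors $v_i$ are computed by (E1), the vector $\Phi_D$ by its definition, and membership in the span by Gaussian elimination. The stopping test peels at most $m^D$ sets of at most $W$ vectors each. All of this is polynomial in $|G|$ and $(1+mq)^D$.
\end{proof}

For example, take $m$ deterministic word or tree automata with $q$ states over a fixed alphabet, and let $G$ generate all inputs. Then $H$ is the set of nonempty regions in the Venn diagram of their languages. Since $2^d\le|H|$, we can list these regions, and so decide emptiness of the intersection, in time $(mq)^{O(1+\log|H|)}$. For the automata in \S\ref{sec:examples} we have $d\le1$, and the time is polynomial.

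\subsection{First-Order Logic}

Consider $\FO(k)$ over a relational signature, where the only terms are variables and atoms are leaves. In a structure $A$, a formula denotes a set of assignments to the $k$ variables. This set is determined by the root symbol and the denotations of the children, and it determines the label of a sentence or query. So the denotations are the states of a deterministic automaton with $q\le2^{n^k}$, whose tables can be computed in time $2^{O(n^k)}$. Theorem~\ref{thm:general} gives the following.

\begin{theorem}\label{thm:fo}
For a fixed relational signature and fixed $k$, the labeling problem for $\FO(k)$ sentences or queries can be solved in time $(m2^{n^k})^{O(d+1)}|G|^{O(1)}$. Hence so can separator and query realizability and synthesis.
\end{theorem}

\section{Least Fixed Point Definitions and Term Synthesis}\label{sec:lfp}

The logic $\FOLFP(k,k')$ of~\cite{KM22} has function symbols, if-then-else terms, and $k'$ reusable symbols for recursively defined relations. The logic $\FOFUN(k,k')$ produces terms, and also allows recursively defined partial functions. The meaning of an expression now depends on the values of the defined symbols. There are doubly exponentially many functions of these values, so the deterministic automaton that records meanings is too large. A linear evaluator can be much smaller.

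\subsection{Semantics}

Fix a structure $A$. An \emph{environment} $\eta$ gives each definable symbol a relation or partial function on $A$ of its arity, which is at most $k$. The \emph{denotation} $\sem{e}_\eta$ of an expression maps each assignment of the $k$ variables to a truth value, an element of $A$, or $\bot$. For every symbol $f$ other than $\Let$, the denotation $\sem{f(e_1,\dots,e_a)}_\eta$ is determined by $f$, $\eta$, and the $\sem{e_j}_\eta$.

A definition has the form $\Let\ P(\bar x)=\psi\ \In\ e$. As in~\cite{KM22}, the body $\psi$ contains no $\Let$, and its free variables are among $\bar x$. Its denotation therefore describes a relation or partial function in the arguments $\bar x$. (On arbitrary denotations, set the other variables to a fixed element.) Put $\ell=n^k$. Let $Y_0$ be empty, and let $Y_{j+1}$ be the relation or partial function described by $\sem{\psi}_{\eta[P\mapsto Y_j]}$. Then
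\begin{equation}\label{eq:let}
  \sem{\Let\ P(\bar x)=\psi\ \In\ e}_\eta=\sem{e}_{\eta[P\mapsto Y_\ell]} .
\end{equation}
Indeed, legal bodies are monotone, so the iteration reaches the least fixed point within $\ell$ steps. We take~\eqref{eq:let} as the definition for nonmonotone bodies too. Labels are read from the denotation in the environment in which every definable symbol is empty.

\subsection{An Evaluator for Recursive Definitions}

\paragraph{Coordinates.} A \emph{fact} is a pair $(\eta,X)$ of an environment and a denotation. It \emph{holds} of $e$ if $\sem{e}_\eta=X$. The vector $v(e)$ has two kinds of coordinates.
\begin{itemize}
\item For each fact there is a coordinate, which is $1$ if the fact holds of $e$.
\item For each list of $\ell$ facts there is a coordinate, which is $1$ if $e$ contains no $\Let$ and all the facts in the list hold of $e$.
\end{itemize}
Otherwise these coordinates are $0$. A tree that is ill-sorted, or has a $\Let$ inside a body, gets the zero vector. In the sums below, denotations range over the sorts that the root symbol requires.

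\paragraph{Ordinary symbols.} Let $e=f(e_1,\dots,e_a)$, where $f$ is not a $\Let$. Then
\begin{equation}\label{eq:ordinary}
  v(e)\big[(\eta_j,X_j)_{j<\ell}\big]=\sum\ \prod_{h\le a}v(e_h)\big[(\eta_j,X_{j,h})_{j<\ell}\big],
\end{equation}
where the sum is over all arrays $(X_{j,h})$ such that, for every $j$, the symbol $f$ maps $X_{j,1},\dots,X_{j,a}$ to $X_j$ in the environment $\eta_j$. The equation for a single fact is the same, with one value of $j$.

\paragraph{Definitions.} Let $e'=\Let\ P(\bar x)=\psi\ \In\ e$. Its list coordinates are $0$, and
\begin{equation}\label{eq:definition}
  v(e')[\eta,X]=\sum_{X_0,\dots,X_{\ell-1}}v(\psi)\big[(\eta[P\mapsto Y_j],X_j)_{j<\ell}\big]\cdot v(e)\big[\eta[P\mapsto Y_\ell],X\big],
\end{equation}
where $Y_0$ is empty and $Y_{j+1}$ is described by $X_j$.

\begin{lemma}\label{lem:lfp}
For a fixed signature and fixed $k,k'$, the map $v$ is a linear evaluator of width $2^{O(n^{2k}\log n)}$, and its tables can be computed in time $2^{O(n^{2k}\log n)}$.
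\end{lemma}

\begin{proof}
In~\eqref{eq:ordinary}, the only array that can contribute consists of the true denotations $X_{j,h}=\sem{e_h}_{\eta_j}$. It contributes $1$ exactly when $e$ is well-sorted, contains no $\Let$, and satisfies all the listed facts.

In~\eqref{eq:definition}, let $\psi$ be a well-sorted body without $\Let$, as both sides vanish otherwise. The first factor is $1$ for exactly one sequence $X_0,\dots,X_{\ell-1}$. Indeed, $Y_0$ forces $X_0$, which determines $Y_1$, which forces $X_1$, and so on. This sequence is the iteration in~\eqref{eq:let}, so the sum has the right value.

Both right-hand sides are multilinear in the children, which gives (E1). For (E2), sum the coordinates $[\eta,X]$ in which $\eta$ is the empty environment and $X$ gives the label in question. Finally, there are $2^{O(n^k\log n)}$ facts, and a list has $n^k$ of them. The tables are obtained by enumerating the terms of the sums.
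\end{proof}

Lemma~\ref{lem:lfp} and Theorem~\ref{thm:general} give the following. It includes $\FO(k)$ with function symbols and if-then-else terms.

\begin{theorem}\label{thm:lfp}
For a fixed signature and fixed $k,k'$, the labeling problem for $\FOLFP(k,k')$ sentences or queries, and for $\FOFUN(k,k')$ terms, can be solved in time $(m2^{\poly(n)})^{O(d+1)}|G|^{O(1)}$. For terms, $\bot$ counts as a label in the definition of $d$.
\end{theorem}

\begin{corollary}\label{cor:poly}
Fix a grammar over one of these logics whose dimension on the structures of size at most $n$ is bounded by a polynomial in $n$. Then all its labelings of these structures can be listed in time $2^{\poly(n)}$, and realizability and synthesis can be solved in time $m\,2^{\poly(n)}$.
\end{corollary}

\begin{proof}
There are $2^{\poly(n)}$ structures with a domain $\{1,\dots,n'\}$, where $n'\le n$. Apply Theorem~\ref{thm:lfp} to all of them. To solve a sample, number the elements of each example and compare its required label with each listed labeling.
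\end{proof}

\section{Lower Bounds}

Realizability is $\mathsf{EXPTIME}$-hard for a single structure when $k>5$~\cite{KM22}, and there $d\le1$. So the factor $2^{\poly(n)}$ cannot be replaced by a polynomial. We now show that the exponent must be nearly linear in $d$.

\subsection{The Dependence on the Dimension}

As in the reduction of~\cite{KM22}, each structure follows one cell of a Turing machine. The difference is that our structures have logarithmic size.

\begin{theorem}\label{thm:lower}
There is a relational signature such that, for every $0<\varepsilon\le1$, no algorithm decides $\FO(2)$ separator realizability in time $(m2^{\poly(n)})^{O((d+1)^{1-\varepsilon})}|G|^{O(1)}$.
\end{theorem}

\begin{proof}
By the time hierarchy theorem, some language $\Lambda$ is decidable in time $2^{O(m)}$ on inputs of length $m$, but not in time $O(2^m)$. Let $M$ be an alternating machine for $\Lambda$ as in \S\ref{sec:atm}, with tape alphabet $\Gamma$. Let $w\in\Gamma^m$ be an initial tape.

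\emph{Structures.} Put $n=\max(|\Gamma|,\lceil\log_2(m+1)\rceil)$, and identify $\Gamma$ with a subset of $\{1,\dots,n\}$. For $i\le m$, the structure $A_i$ is this ordered domain with unary relations $P_a=\{a\}$ for $a\in\Gamma$, a relation $\mathit{Input}=\{w_i\}$, and a relation $\mathit{Bit}$ that holds the binary digits of $i$. All examples are positive. Every element of a linear order is definable by a two-variable formula of size $O(n)$. So there is a two-variable sentence $\chi_h$ of size $O(n^2)$ that is true in $A_i$ exactly when $i=h$.

\emph{Tapes.} Say that $\varphi(x)$ \emph{admits} a tape $u\in\Gamma^m$ if $A_i\models\varphi(u_i)$ for all $i$. A conjunction admits $u$ exactly when both conjuncts do. Write $\langle h,a,b\rangle\varphi$ for
\[
  \exists y.\Big(\big((\neg\chi_h\wedge x=y)\vee(\chi_h\wedge P_a(x)\wedge P_b(y))\big)\wedge\exists x.\,(x=y\wedge\varphi)\Big).
\]
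This formula admits $u$ exactly when $u_h=a$ and $\varphi$ admits $u[h\mapsto b]$.

\emph{Grammar.} There is a nonterminal $N_{p,h}$ for each state $p$ and head position $h$. If $p$ is accepting, it has the production $N_{p,h}\to(x=x)$. Suppose that $p$ is non-halting and that its $j$th move on the letter $a$ writes $b_j$, enters $p_j$, and takes the head to $h_j$. Put $E_j=\langle h,a,b_j\rangle N_{p_j,h_j}$. We add $N_{p,h}\to E_1\mid E_2$ if $p$ is existential, and $N_{p,h}\to E_1\wedge E_2$ if $p$ is universal. Nonterminals for rejecting states, or for positions off the tape, have no productions.

By induction on derivations in one direction and on computation trees in the other, some formula derivable from $N_{p,h}$ admits $u$ exactly when $M$ accepts from $(p,h,u)$ without leaving the tape. Let the axiom produce $\exists x.\,(\mathit{Input}(x)\wedge N_{p_0,1})$, where $p_0$ is the initial state. The sample is then realizable exactly when $M$ accepts $w$.

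The instance is built in polynomial time, and it has $n=O(\log m)$ and $d\le m$. An algorithm as in the statement would decide $\Lambda$ in time $2^{m^{1-\varepsilon}(\log m)^{O(1)}}$, a contradiction.
\end{proof}

\subsection{Undefined Values and Open Problems}

Theorem~\ref{thm:lfp} treats $\bot$ as a label. The theory of partial concept classes~\cite{AHHM21} instead ignores undefined values when it defines shattering. The theorem fails for that smaller dimension. Add a constant $c$ to the signature above, and replace each sentence $\varphi$ by the term
\[
  \Let\ g(x)=\mathsf{ite}(\varphi,x,g(x))\ \In\ g(c).
\]
Its value is $c$ where $\varphi$ holds, and it is undefined elsewhere. No structure receives two defined values, so the dimension of the partial class is $0$. Yet deciding whether some term has value $c$ in every $A_i$ decides $\Lambda$.

\paragraph{Open Problems.} Small dimension is sufficient for fast learning, but it is not necessary. The grammar of all $\FO(k)$ sentences has large dimension and can be handled in time polynomial in $m$, by an observation of Vianu reported in~\cite{KM22}. We do not know a single parameter that explains both cases. We also do not know whether the bound of Theorem~\ref{thm:fo} holds unchanged in the presence of recursive definitions.

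\section{Further Results and Discussion}

\subsection{Which Classes of Small Dimension Are Defined by Grammars?}

Fix a relational signature that contains $<$. For $n\ge2$, let $\Ord_n$ be the set of structures with domain $\{1,\dots,n\}$ in which $<$ is the usual order. A \emph{graded class} is a sequence of nonempty sets $C_n\subseteq\{0,1\}^{\Ord_n}$. A grammar \emph{defines} it if, for every $n$, its set of labelings of $\Ord_n$ is $C_n$.

For classes of polynomial dimension, Corollary~\ref{cor:poly} gives a necessary condition for being defined by a grammar. To prove a converse, we first allow a production to use a subformula several times. Fix $L\ge2$ and a tuple $\bar x$ of $L$ variables. An \emph{operation} of arity $a$ is a first-order formula $\theta(\bar x)$ with additional $L$-ary relation symbols $R_1,\dots,R_a$. It maps $a$ relations to a relation. Thus a tree of operations denotes an $L$-ary relation in each structure.

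\begin{lemma}\label{lem:ops}
For every grammar $G_0$ over operations there are $k$ and a grammar $G$ over $\FO(k)$ with the following property. On structures with at least two elements, the sentences of $L(G)$ express exactly the properties ``$t$ denotes a nonempty relation'' for $t\in L(G_0)$.
\end{lemma}

\begin{proof}
We use the standard way of merging occurrences of a relation symbol~\cite{FR79}. Represent a relation $R$ by $\hat R(\bar x,u,v)\Leftrightarrow(R(\bar x)\leftrightarrow u=v)$. The result of an operation $\theta$ is then represented by
\[
  \exists\bar x'.\,\big(\bar x'=\bar x\wedge(\theta(\bar x')\leftrightarrow u=v)\big).
\]
Put this formula in prenex form with fresh bound variables. Let $R_{j_1}(\bar z_1),\dots,R_{j_p}(\bar z_p)$ be the atoms of its matrix that mention the arguments. They contain none of $\bar x,u,v$. Let $\beta$ be the matrix with the $h$th of these atoms replaced by $u_h=v_h$, for fresh $u_h,v_h$. Replace the matrix by
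\[
  \exists u_1v_1\cdots u_pv_p.\Big(\beta\wedge\bigwedge_{j\le a}\forall\bar xuv.\Big(\Big(\bigvee_{h:\,j_h=j}\bar xuv=\bar z_hu_hv_h\Big)\to\hat R_j(\bar x,u,v)\Big)\Big).
\]
The conjunction over $j$ says that $u_h=v_h$ holds exactly when the $h$th atom is true. With two elements available this can always be arranged, so the new formula is equivalent to the old one.

Each $\hat R_j$ now occurs exactly once, with the arguments $\bar x,u,v$. Translate a production $N\to\theta(N_1,\dots,N_a)$ by putting $N_j$ in the place of $\hat R_j(\bar x,u,v)$. The new axiom produces $\exists\bar xuv.\,(u=v\wedge S)$. There are finitely many productions, so finitely many variables suffice.
\end{proof}

\begin{theorem}\label{thm:capture}
Let $(C_n)$ be a graded class whose VC dimension is bounded by a polynomial in $n$. It is defined by a grammar over $\FO(k)$ for some $k$ if and only if both of the following hold.
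\begin{itemize}
\item[\textup{(i)}] The set $C_n$ can be listed in time $2^{\poly(n)}$.
\item[\textup{(ii)}] There is a first-order sentence $\delta$ whose labeling of $\Ord_n$ belongs to $C_n$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
If a grammar defines the class, then (i) follows from Theorem~\ref{thm:fo} applied to $\Ord_n$, and any of its sentences witnesses (ii).

For the converse, a tree will contain the truth table of a concept, with a computation that certifies each entry. All structures of size $n$ will agree on whether the certificates are valid, and they will all use $\delta$ if not.

\emph{The machine.} For a constant $h$, consider tapes whose $n^h$ cells are indexed by $h$-tuples in lexicographic order. An \emph{input} $(j,B,b)$ has one track for a binary number $j$, one track that is constantly a bit $b$, and one track for each relation other than $<$ of a structure $B\in\Ord_n$. The entry for a tuple $\bar a$ is in cell $(1,\dots,1,\bar a)$, and unused cells hold $0$. Let $c_j$ be member number $j\bmod|C_n|$ of the list in (i). For large $h$, every member of $C_n$ is some $c_j$, and whether $c_j(B)=b$ is decidable in time $2^{O(n^h)}$. Let $M$ be an alternating machine for this problem, as in \S\ref{sec:atm}.

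\emph{Coding.} Code the letters of inputs and configurations by tuples over $\{1,2\}$ of a constant length $L-h$. Code a string by the $L$-ary relation that pairs each cell with its letter. Codes are nonempty, and $\varnothing$ will signal failure. Order $\Ord_n$ by reading the relation tables as a binary number. The following tests on codes are first-order:
\begin{itemize}
\item that a relation codes an input, or a configuration of a given kind;
\item that one configuration is the first or second successor of another, or that two tracks agree;
\item that $B$ is first or last in $\Ord_n$, or immediately follows $B'$;
\item that $B$ is the structure in which the test is evaluated.
\end{itemize}
Only the last test uses a symbol of the signature other than $<$.

\emph{The grammar.} We give a grammar over operations and apply Lemma~\ref{lem:ops}. Except at the axiom, an operation returns $\varnothing$ when its requirements are not met.

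The nonterminal $\mathit{Any}$ generates all trees over the operations $x_i<x_j$, $x_i=x_j$, negation, conjunction, and $\exists x_i$. Elements of a linear order are definable with two variables. So for each $n$ these trees denote all $L$-ary relations, and each denotes the same relation throughout $\Ord_n$. The other productions are
\begin{align*}
  \mathit{Acc}&\to\mathsf{halt}(\mathit{Any})\mid\mathsf{one}(\mathit{Any},\mathit{Acc})\mid\mathsf{both}(\mathit{Any},\mathit{Acc},\mathit{Acc}),\\
  \mathit{Table}&\to\mathsf{first}(\mathit{Acc})\mid\mathsf{next}(\mathit{Table},\mathit{Acc}),\\
  S&\to\mathsf{out}(\mathit{Table}).
\end{align*}
The operations $\mathsf{halt}$, $\mathsf{one}$, and $\mathsf{both}$ return their first argument. They require it to be, respectively, an accepting configuration, an existential configuration with the second argument as a successor, and a universal configuration whose successors are the other two arguments. Thus the nonempty values of $\mathit{Acc}$ are exactly the configurations from which $M$ accepts.

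The operation $\mathsf{first}$ requires the initial configuration for an input $(j,B,b)$ in which $B$ is first in $\Ord_n$. It returns $(j,B,b)$ if $B$ is the current structure, and $(j,B,0)$ otherwise. The operation $\mathsf{next}$ requires an input $(j,B',b')$ and the initial configuration for $(j,B,b)$, with the same $j$ and with $B$ immediately after $B'$. It returns $(j,B,b)$ if $B$ is the current structure, and $(j,B,b')$ otherwise. Finally, on an input $(j,B,b)$ with $B$ last, $\mathsf{out}$ returns a nonempty relation exactly when $b=1$. On any other argument it returns a nonempty relation exactly when $\delta$ holds.

\emph{Correctness.} Fix a tree and $n$. Below the root, only the bit in the values of $\mathit{Table}$ depends on the current structure, and no requirement depends on the value of that bit. So there are two cases. Either $\mathsf{out}$ uses $\delta$ throughout $\Ord_n$, or the tree certifies $c_j(B)$ for a single $j$ and every $B$ in turn. In the second case each structure keeps its own bit, and the labeling is $c_j$. In both cases the labeling is in $C_n$. Conversely, each $c_j$ is obtained by supplying accepting computations for all inputs $(j,B,c_j(B))$.
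\end{proof}

One consequence is that recursion adds almost nothing in small dimension. Suppose that a grammar over $\FOLFP(k,k')$ defines a graded class of polynomial VC dimension. By Theorem~\ref{thm:lfp} the class satisfies (i). Add the all-false labeling to each $C_n$, which raises the dimension by at most one and ensures (ii). The resulting class is defined by a grammar over $\FO(K)$ for some $K$.

\subsection{Automatic Structures}

In a word- or tree-automatic structure, elements are coded by a regular set of words or trees. Every first-order definable relation is recognized by a finite automaton that reads the codes of its arguments overlaid on one another. A formula $\varphi(\bar x;\bar y)$ defines a hypothesis class, with examples $\bar x$ and one hypothesis for each value of the parameters $\bar y$.

\begin{corollary}\label{cor:automatic}
Fix a formula $\varphi(\bar x;\bar y)$ over a word- or tree-automatic structure. Given $m$ examples whose codes have size at most $s\ge2$, all their labelings can be listed in time $(ms)^{O(d+1)}$, where $d$ is the VC dimension of these labelings.
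\end{corollary}

\begin{proof}
Regard words as unary trees, and fix a deterministic bottom-up automaton for $\varphi$. Let $G$ generate the overlaid codes of parameter tuples. For each example we define an evaluator with coordinates $[p,\sigma]$. Here $\sigma$ is a state, and $p$ is a node of the example's code or a special value standing for the empty tree. Put $v(t)[p,\sigma]=1$ if the automaton reaches $\sigma$ on the overlay of $t$ with the subtree at $p$, and $0$ otherwise.

For $t=f(t_1,\dots,t_a)$, this coordinate is the sum of the products $\prod_jv(t_j)[p_j,\sigma_j]$ over the states $\sigma_1,\dots,\sigma_a$ that lead to $\sigma$. Here $p_j$ is the $j$th child of $p$, or the special value if there is none. Any further children of $p$ contribute states that do not depend on $t$. At most one product is nonzero, so (E1) holds. The coordinates for the root give (E2). The width is $O(s)$, and Theorem~\ref{thm:general} applies.
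\end{proof}

\section{Related Work}\label{sec:related}

\emph{Learning with Grammars.} The learning problems, the logics, and the evaluation of parse trees by automata are due to Krogmeier and Madhusudan~\cite{KM22}. Their later meta-theorem~\cite{KM23} treats many further languages, again by a product over all examples. Jin and Mathur~\cite{JM26} show, among other things, that disjunctions of regular sets of first-order sentences capture $\mathsf{EXPTIME}$ on ordered structures. Their theorem describes the union of the concepts of a grammar. Theorem~\ref{thm:capture} describes the set of concepts itself, when the dimension is polynomial. Simulating exponential time by a grammar is common to~\cite{KM22}, \cite{JM26}, and our proof.

\emph{Dimension and the Cost of Fitting.} Polynomial VC dimension does not in general make fitting tractable~\cite{PV88}. The closest positive result we know is by Benedikt and Mansutti~\cite[Theorem~3]{BM26}. They prove that, for a fixed formula of finite VC dimension over a word-automatic structure, one can decide in polynomial time whether a sample can be fitted with at most a given number of errors. This follows from Corollary~\ref{cor:automatic}, which also covers trees and needs a dimension bound only on the given sample. In Theorem~\ref{thm:general}, moreover, the automata are part of the input and may be unrelated to one another.

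One can also fit small subsamples and take a majority vote~\cite{MY16}. The majority usually lies outside the grammar, so this does not decide realizability. The class of singletons behind Example~1 is a familiar obstacle to proper learning~\cite{BHMZ20}.

\emph{Linear Algebra and Automata.} Computing the span of the reachable vectors goes back to Sch\"utzenberger~\cite{Sch61} and, for trees, to Seidl~\cite{Sei90}. Stearns and Hunt~\cite{SH85} and Seidl give polynomial-time equivalence tests for automata of bounded ambiguity. In our terms, that case resembles a bound on the number of structures in which a sentence is true. This is much stronger than a bound on the dimension, as nested languages show. Lifting to monomials in order to find all invariants of bounded degree is used in program analysis~\cite{MS04}. Keeping a basis of least weight is the idea of the rank-based approach to dynamic programming~\cite{BCKN15}. What we add is that, by the interpolation property of~\cite{FP83,Smo97,HMMS26}, a basis in degree $d$ contains a witness for \emph{every} labeling. Without a bound on the dimension, intersecting $m$ tree automata requires an exponent linear in $m$~\cite{SW15}.

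\section{Conclusion}

For exact learning in the finite variable logics considered here, the number of examples in the exponent can be replaced by the dimension of the grammar on those examples. The change to a bottom-up synthesizer is small: it discards a subformula when it is linearly dependent on earlier ones, whether or not it equals one of them on the sample. For grammars of polynomial dimension this saves an exponential in the size of the structures, and it determines their expressive power on ordered structures. We leave open a similar characterization for classes of larger dimension.

\end{document}
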